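# Comparing Vector-Valued Return Distributions Is Intractable: Wasserstein Distance, Kernel Surrogates, and Risk-Averse Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for multivariate distributional reinforcement learning replace the Wasserstein distance by a tractable discrepancy and then recover Wasserstein guarantees through a comparison inequality. We prove that the replacement is necessary and that the recovery cannot be dimension-free, even for two fixed policies in a known tabular decision process. Approximating the Wasserstein distance between their return laws within any constant factor is NP-hard. Under the learning-with-errors assumption, no polynomial-time discrepancy is Hölder-equivalent to it with a fixed exponent and polynomial constants. Deciding whether every risk-averse decision maker prefers one policy is PSPACE-complete, even when the mean returns agree and any failure is promised to have size at least one. All three results hold with bounded rewards and a polynomial horizon, a setting in which the Matérn discrepancy is computable in polynomial time and polynomially many transitions determine the return laws.

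*Keywords:* Distributional Reinforcement Learning, Wasserstein Distance, Maximum Mean Discrepancy, Stochastic Dominance, Computational Complexity

## 1 Introduction

The joint law of several long-term outcomes is usually estimated in order to compare policies. An analyst wants to know whether two return laws are close, whether a fitted law is close to the truth, or whether one policy is preferable under every reasonable utility. For scalar returns, these questions reduce to operations on distribution functions. For vector returns, the literature has turned to maximum mean discrepancies (MMD), sliced divergences, and trained critics (Freirich et al., 2019; Wiltzer et al., 2024; Debes and Tuytelaars, 2026).

Mohammadi, Zheng, and Zhu (2026) state the underlying program explicitly. They regard the multivariate Wasserstein distance $W_1$ as intractable and look for a computable discrepancy that controls it. Using a result of Vayer and Gribonval (2023), they bound Wasserstein error by a Matérn Bellman residual raised to the power $(r-1)/(d+2r)$. Here $d$ is the reward dimension and $r$ is a moment order. Their application compares two policies and reaches no conclusion of dominance. Three questions remain. Is $W_1$ actually intractable for return laws? Could a better discrepancy have an exponent that does not decay with $d$? Can dominance be checked at all?

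Statistical lower bounds for estimating $W_1$ (Niles-Weed and Rigollet, 2022) do not answer these questions. They concern arbitrary laws seen through samples. A tabular return law has a short description, which an algorithm can learn and inspect.

Existing hardness results do not answer them either. Taşkesen et al. (2023) prove #P-hardness of transport from a product measure, and Kiefer (2018) proves #P-hardness of approximating total variation between hidden Markov models. Both require exponentially small error. Altschuler and Boix-Adserà (2022) prove NP-hardness for barycenters of a growing number of laws. Classical PSPACE-hardness for decision processes comes from optimizing over policies (Papadimitriou and Tsitsiklis, 1987). For laws given as lists of atoms, multivariate risk-averse dominance is a linear program (Strassen, 1965; Armbruster and Luedtke, 2015). To our knowledge, no earlier result excludes comparing two tabular return laws in time polynomial in the model size and the inverse accuracy.

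This paper answers all three questions. **(i)** We realize the distance from a point to a lattice as the Wasserstein distance between two return laws in the same dimension, which proves NP-hardness of approximation. **(ii)** Under a standard lattice assumption, we rule out every tractable surrogate with a dimension-free comparison inequality. **(iii)** We show that approximate risk-averse dominance is PSPACE-complete.

Several ideas are borrowed. Khot and Naor (2006) observed that transport between cosets of a code recovers their distance. The convolution property of discrete Gaussians is due to Peikert (2010). Our game is a form of the interactive proof of Shamir (1992), with the degree reduction of Shen (1992). The new steps are the embeddings of these objects into tabular return laws.

Section 2 sets up the problem and records upper bounds. Section 3 states the main theorems, Section 4 applies them to diagnostics and critics, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

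## 2 Methodology

### 2.1 Comparison of Two Policies

An *instance* consists of:

- a finite Markov decision process with rational transition probabilities;
- rational rewards $\mathbf r(s,a)\in\mathbb R^d$ with Euclidean norm at most one;
- a discount factor $\gamma=1-1/H$, with integer $H\ge2$;
- an initial state $s_0$ and two stationary policies $\pi_0,\pi_1$.

Its *size* $N$ is its bit length plus $H$. Polynomial time therefore allows polynomial dependence on the horizon, the dimension, and the number of states.

Write $\mathbf Z_i=\sum_{t\ge0}\gamma^t\mathbf r(S_t,A_t)$ for the return under $\pi_i$, and $\mathbb P_i$ for its law. An instance is *episodic* if an absorbing state with zero reward is always reached within $H$ steps.

### 2.2 Discrepancies as Suprema over Utilities

Each comparison below has the form
$$
\sup_{u\in\mathcal U}\{\mathbb E u(\mathbf Z_1)-\mathbb E u(\mathbf Z_0)\}.
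$$

| Quantity | Class $\mathcal U$ | Approximation to inverse-polynomial error |
|---|---|---|
| Matérn MMD | unit ball of the kernel's Hilbert space | randomized polynomial time |
| Total variation (episodic case) | $0\le u\le1$ | in AM ∩ coAM (Berman et al., 2019) |
| Wasserstein distance $W_1$ | 1-Lipschitz | **NP-hard** |
| Zolotarev distance $\zeta_2$ (equal means) | 1-Lipschitz gradient | **PSPACE-hard** |
| Dominance gap $G$ | 1-Lipschitz, concave, nondecreasing in each coordinate | **PSPACE-complete** |

The bold entries are proved here. The gap $G$ is nonnegative. It vanishes exactly when every nondecreasing concave utility weakly prefers $\pi_0$.

### 2.3 Computational and Statistical Upper Bounds

Randomized procedures are required to succeed with probability at least $2/3$.

**Proposition 2.1 (Upper Bounds).** *Let $\epsilon\in(0,1)$ be the additive error.*

*(a) For a fixed Matérn kernel with smoothness $\nu>1$, the MMD can be approximated in randomized time polynomial in $N$ and $1/\epsilon$.*

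*(b) Both $W_1$ and $G$ can be approximated in space polynomial in $N$ and $1/\epsilon$. They can also be approximated in randomized time $(N/\epsilon)^{O(d)}$.*

*(c) If the transition probabilities are unknown, then $O\{H^4(|\mathcal S|+\log|\mathcal A|)/\epsilon^2\}$ independent transitions from each state-action pair suffice to estimate $W_1$ and $G$.*

These bounds use standard arguments. Part (c) does not involve $d$, so the obstacles in the next section are purely computational.

## 3 Hardness of Wasserstein Comparison and Risk-Averse Dominance

### 3.1 Lattice Distances as Wasserstein Distances

**Theorem 3.1 (Lattice Embedding).** *There is an absolute constant $k_0$ with the following property. Let $q=2^\kappa$, and let $\mathbf a_1,\ldots,\mathbf a_n,\boldsymbol\tau\in q^{-1}\mathbb Z^d\cap[0,1)^d$. Set*
$$
\Lambda=\mathbb Z^d+\sum_{j=1}^n\mathbb Z\mathbf a_j,
\qquad
\Delta=\min_{\mathbf z\in\Lambda}\|\boldsymbol\tau-\mathbf z\|.
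$$
*For every integer $k\ge d+n\kappa+k_0$, one can construct in time polynomial in $k$ an episodic instance with reward dimension $d$ such that*
$$
\Delta\le W_1(\mathbb P_0,\mathbb P_1)\le\Big(1+\frac d{\sqrt k}\Big)\Delta+2^{-k}.
$$

A tabular process cannot reduce its accumulated reward modulo $\mathbb Z^d$, because that would take exponentially many states. Translating a return law by $\boldsymbol\tau$ does not help either, since the distance is then exactly $\|\boldsymbol\tau\|$. The construction instead replaces each increment by a centered discrete Gaussian on its residue class. The law of the sum then depends, up to exponentially small error, only on the total residue.

**Corollary 3.2 (Hardness of Wasserstein Distance).**

*(a) For every constant $C>1$, it is NP-hard to distinguish $W_1\le w$ from $W_1\ge Cw$, given an instance and an integer $w\ge1$.*

*(b) Under the exponential time hypothesis, no algorithm approximates $W_1$ within additive error one in time $2^{o(d)}N^{O(1)}$.*

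The exponential dependence on $d$ in Proposition 2.1(b) is therefore unavoidable under that hypothesis. By contrast, approximating total variation on episodic instances is not NP-hard unless the polynomial hierarchy collapses.

### 3.2 Nonexistence of a Tractable Surrogate

A Hölder comparison is much weaker than a constant-factor approximation, so Corollary 3.2 does not exclude one. We use the learning-with-errors assumption with polynomial modulus.

**Assumption 3.3 (Learning with errors).** Fix any integer $K\ge2$. Let $n$ run through powers of two, and put $q=n^K$ and $d=4n\log_2q$. Draw $\mathbf A\in\mathbb Z_q^{d\times n}$, $\mathbf s\in\mathbb Z_q^n$, and $\mathbf u\in\mathbb Z_q^d$ uniformly. Let $\boldsymbol\xi$ have independent $\mathcal N(0,n)$ coordinates, rounded to integers. No randomized polynomial-time algorithm distinguishes $(\mathbf A,\mathbf A\mathbf s+\boldsymbol\xi\bmod q)$ from $(\mathbf A,\mathbf u)$ with constant advantage.

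If this assumption fails, a quantum polynomial-time algorithm approximates the length of the shortest vector of every lattice within a polynomial factor (Regev, 2009; Peikert, Regev, and Stephens-Davidowitz, 2017).

**Theorem 3.4 (No Dimension-Free Surrogate).** *Suppose Assumption 3.3 holds.*

*(a) For every $c>0$, there are two efficiently samplable sequences of random instances that no randomized polynomial-time algorithm distinguishes with constant advantage. With probability tending to one, $W_1\le N^{-c}$ in the first and $W_1\ge1$ in the second.*

*(b) Let $D$ be any nonnegative function of the instance that can be approximated within $\epsilon$ in randomized time polynomial in $N$ and $1/\epsilon$. There are no constants $b,\rho>0$ for which all instances satisfy*
$$
D\le N^bW_1^{\rho}
\qquad\text{and}\qquad
W_1\le N^bD^{\rho}. \tag{1}
$$

The function $D$ may use the entire transition table. The theorem thus covers kernels, slicing directions, and critics adapted to the model in polynomial time. Matérn and sliced discrepancies satisfy the first inequality in (1). In any reverse inequality for them, or for any tractable replacement, the exponent must tend to zero or the constant must be superpolynomial.

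An assumption beyond NP-hardness appears necessary. The gap problem in part (a) lies in AM ∩ coAM for large $c$; see Supplementary Material S1.4.

### 3.3 Risk-Averse Dominance

**Theorem 3.5 (PSPACE-Completeness).** *Every quantified Boolean formula can be mapped in polynomial time to an episodic instance with $\mathbb E\mathbf Z_0=\mathbb E\mathbf Z_1$ and the following properties.*

*(a) If the formula is true, there is a coupling with $\mathbb E(\mathbf Z_1\mid\mathbf Z_0)=\mathbf Z_0$. In particular, $G=0$.*

*(b) If the formula is false, then $G\ge1$.*

*Consequently, distinguishing $G=0$ from $G\ge1$ is PSPACE-complete. Moreover, approximating $\zeta_2$ within $1/5$ is PSPACE-hard.*

Both policies are fixed, the model is fully observed, and the expectation of any efficiently computable Lipschitz utility can be estimated by simulation. Even so, comparing the policies is as hard as finite-horizon planning under partial observation.

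In the proof, a coupling of the two returns acts as the prover in an interactive proof. The martingale constraint forces the verifier's coins to be fair. When the formula is false, the value function of the game extends to a concave utility that separates the policies.

**Remark 3.6 (Smooth return laws).** Add independent $\mathcal N(0,\sigma^2I)$ noise to every reward, with $\sigma=N^{-10}$. This convolves both return laws with the same Gaussian. It preserves martingale couplings, does not increase $W_1$, and changes $W_1$ and $G$ by at most $2\sigma\sqrt{dH}$. The hardness results therefore persist, with slightly altered numerical thresholds. The noisy models satisfy the reward-continuation factorization of Mohammadi et al. (2026), and their return laws have finite Sobolev norms and moments of every order.

## 4 Diagnostics and Critics

### 4.1 Bellman-Residual Diagnostics

Let $\mathbb Q$ be the conditional return-law map of a fitted tabular model and $\mathbb P^\pi$ that of the true model. Write $d_1(\mathbb Q,\mathbb P^\pi)$ for their maximal $W_1$ distance over state-action pairs.

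**Corollary 4.1 (No Dimension-Free Diagnostic).** *Under Assumption 3.3, no criterion $D$ that is tractable as in Theorem 3.4(b) satisfies (1) with $d_1(\mathbb Q,\mathbb P^\pi)$ in place of $W_1$. This holds even if the criterion is given both models.*

The deterioration with $d$ in the residual bound of Mohammadi et al. (2026) therefore cannot be removed by a different kernel or a different efficiently computable residual.

### 4.2 Expressiveness of Critics

A *critic class* is a set of descriptions of 1-Lipschitz functions that can be recognized and evaluated in polynomial time. Norm-constrained neural networks are an example. The *advantage* of a critic $u$ is $\mathbb Eu(\mathbf Z_1)-\mathbb Eu(\mathbf Z_0)$.

**Corollary 4.2 (Critics Must Be Large).** *Fix a critic class and constants $b,C\ge1$.*

*(a) Unless the polynomial hierarchy collapses, some instance has no critic of length at most $N^b$ with advantage at least $W_1/C$.*

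*(b) Suppose the class contains only nondecreasing concave functions. Unless PSPACE = MA, the same conclusion holds with $G$ in place of $W_1$.*

This limitation remains even if the critic is trained to global optimality.

## 5 Discussion and Conclusion

Tabular return laws are easy to learn, sample, and compare through a kernel. Under standard complexity assumptions, they cannot be compared efficiently in Wasserstein distance or by risk-averse dominance. This justifies the use of kernel criteria, and it limits what any tractable criterion can certify.

The results are worst-case statements in which dimension and horizon grow. They do not affect analyses with two or three outcomes, where Proposition 2.1(b) applies. Theorem 3.4 excludes a fixed exponent with polynomial constants, but it does not show that the order $1/d$ is optimal. The exact complexity of approximating $W_1$ also remains open: we show only that it is NP-hard and in PSPACE.

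---

# Supplementary Material

## S1 Additional Mathematical Derivations

### S1.1 Layered Programs

A *layered program* is a directed multigraph with layers $0,\ldots,m$ and one starting vertex. Each edge joins consecutive layers and carries a rational probability and a rational label in $\mathbb R^d$. The output is the sum of the labels along a random path.

**Lemma S1.** *Let two layered programs have labels of norm at most an integer $B$. In time polynomial in their size and $B$, one can construct an episodic instance whose returns have the laws of the two outputs.*

*Proof.* Pad the programs to a common depth $m$, and set $H=4Bm$. Replace each edge by a chain of $2B$ states. Each such state can be visited at only one time $t\le2Bm$. If its edge has label $\mathbf v$, give it reward $\gamma^{-t}\mathbf v/(2B)$. This has norm at most one because $\gamma^t\ge1-t/H\ge1/2$. The discounted rewards along the chain sum to $\mathbf v$.

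Join the chains using the edge probabilities, and end in an absorbing state with zero reward. The initial state pays zero and has two actions, one for each program. Policy $\pi_i$ selects program $i$. Every reward has polynomial bit length. ∎

In particular, both outputs may be multiplied by any polynomially bounded factor.

### S1.2 Discrete Gaussians

Let $\phi_v$ be the centered Gaussian density with covariance $vI$, in the dimension of its argument. For $c\in\mathbb R$, define the measure $\nu_{c,v}=\sum_{z\in\mathbb Z+c}\phi_v(z)\delta_z$.

**Lemma S2.** *For $k\ge1$, the following hold uniformly in $c$ and $c'$.*

*(i) If $v\ge k/2$, then $\nu_{c,v}$ has mass $1+O(e^{-9k})$ and second moment $v+O(e^{-9k})$.*

*(ii) If $v,v'\ge k$, then $\|\nu_{c,v}*\nu_{c',v'}-\nu_{c+c',v+v'}\|_{\mathrm{TV}}=O(e^{-9k})$.*

*Proof.* By Poisson summation, the mass and second moment are
$$
\sum_{j\in\mathbb Z}e^{-2\pi^2vj^2+2\pi ijc}
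\qquad\text{and}\qquad
\sum_{j\in\mathbb Z}(v-4\pi^2v^2j^2)e^{-2\pi^2vj^2+2\pi ijc}.
$$
This gives (i). For (ii), put $w=vv'/(v+v')\ge k/2$. Then
$$
\phi_v(y)\phi_{v'}(z-y)=\phi_{v+v'}(z)\,\phi_w\Big(y-\frac{vz}{v+v'}\Big).
$$
Sum over $y\in\mathbb Z+c$ and apply (i). ∎

### S1.3 A Game with Local Checks

Take a prenex quantified Boolean formula. Write its quantifier-free part as a circuit of NOT gates and AND gates with two distinct inputs. Introduce one variable for each input and each gate.

Start from the polynomial $x_{\rm out}$, the variable of the output gate, and proceed as follows.

1. Process the gates in reverse topological order. Substitute $x_ix_j$ or $1-x_i$ for the variable of the gate.
2. Process the quantifiers from the inside out. For a universal variable, replace $F$ by $F|_{x_i=0}F|_{x_i=1}$. For an existential variable, replace it by $1-(1-F|_{x_i=0})(1-F|_{x_i=1})$.
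3. After each operation in steps 1 and 2, replace $F$ by $(1-x_i)F|_{x_i=0}+x_iF|_{x_i=1}$ for every variable in turn.

Step 3 preserves values on the Boolean cube and restores multilinearity. Every polynomial produced therefore has degree at most two in each variable. The last one is multilinear and constant on the cube, so it equals the truth value of the formula.

List the polynomials in reverse order as $F_0,\ldots,F_T$. Thus $F_0$ is the truth value and $F_T=x_{\rm out}$. Work over a prime field $\mathbb F$ with $4T\le|\mathbb F|\le8T$.

Each operation acts on one variable $i_t$. If $g$ is the univariate polynomial obtained from $F_t$ by fixing all other variables at $x$, then
$$
F_{t-1}(x)=\Theta_t(g,x). \tag{S1}
$$
Here $\Theta_t(g,x)$ is one of
$$
g(x_ix_j),\quad g(1-x_i),\quad g(0)g(1),\quad 1-\{1-g(0)\}\{1-g(1)\},\quad(1-x_i)g(0)+x_ig(1).
$$
It reads at most two coordinates of $x$.

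A history $a=(a_1,\ldots,a_t)\in\mathbb F^t$ determines a point $x(a)$: start at zero and overwrite coordinate $i_s$ by $a_s$ for $s=1,\ldots,t$. There are two kinds of nodes at level $t$.

- A *claim* is $(t,a,b)$ with $b\in\mathbb F$. For $t<T$, its children are the replies $(t,a,g)$ with $\Theta_{t+1}(g,x(a))=b$.
- A *reply* is $(t,a,g)$, where $t<T$ and $g$ has degree at most two. Its children are the claims $(t+1,(a,c),g(c))$ for $c\in\mathbb F$.

The root is the claim $(0,\varnothing,1)$. A claim is *correct* if $b=F_t(x(a))$. A reply is correct if $g$ is the restriction of $F_{t+1}$ to coordinate $i_{t+1}$ at $x(a)$.

Claims at level $T$ are *leaves*. Set $\operatorname{val}=1$ at correct leaves and $\operatorname{val}=0$ at other leaves. At a reply, let $\operatorname{val}$ be the average over its children. At any other claim, let it be the maximum over its children, or zero if there are none.

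**Lemma S3.** *If the formula is false, then $\operatorname{val}(\mathrm{root})\le1/2$.*

*Proof.* By (S1), every child of an incorrect claim is an incorrect reply. An incorrect reply has at most two correct children, since distinct polynomials of degree at most two agree at no more than two points. Backward induction bounds the value of an incorrect claim at level $t$ by $2(T-t)/|\mathbb F|$. The root is incorrect when the formula is false. ∎

### S1.4 Why Large Gaps Are Unlikely to Be NP-Hard

This observation parallels that of Goldreich and Goldwasser (2000) for lattices. It is not used in the other proofs.

Draw a uniformly shifted cubic grid of mesh $h=\delta/(2\sqrt d)$, and record the shift together with the cell containing $\mathbf Z_i$. Let $\theta$ be the total variation distance between the two records. Points $\mathbf z,\mathbf z'$ are separated with probability at most $\sqrt d\,\|\mathbf z-\mathbf z'\|/h$. Hence
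$$
\theta\le\sqrt d\,W_1/h,
\qquad
W_1\le\sqrt d\,h+2H\theta.
$$
Thus $W_1\ge\delta$ implies $\theta\ge\delta/(4H)$, while $W_1\le\delta^2/(16dH)$ implies $\theta\le\delta/(8H)$.

Approximating total variation between efficiently samplable laws to inverse-polynomial error is in AM ∩ coAM (Berman et al., 2019). For episodic instances and inverse-polynomial $\delta$, the same is therefore true of this Wasserstein gap problem.

## S2 Proofs

### S2.1 Proof of Proposition 2.1

Truncate the returns after $O\{H\log(H/\epsilon)\}$ steps and round the transition and policy probabilities to dyadic numbers. Each return can then be generated from $m=\operatorname{poly}(N,\log(1/\epsilon))$ fair bits, with $W_1$ error at most $\epsilon$. This changes $W_1$, $G$, and the MMD by $O(\epsilon)$. For the MMD we use that the Matérn feature map is Lipschitz when $\nu>1$.

*Part (a).* For a bounded kernel, the empirical embedding of $n$ simulated returns has expected error $O(n^{-1/2})$. Take $n=O(\epsilon^{-2})$.

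*Part (b).* The two laws are now uniform on lists $(\mathbf x_i)$ and $(\mathbf y_j)$ of length $L=2^m$. The entries have norm at most $H$ and are computable in polynomial time.

Let $\Pi$ be row-stochastic, let $h\in[-H,H]^L$, and let $\boldsymbol\lambda_i\ge0$ satisfy $\|\boldsymbol\lambda_i\|\le1$. Define
$$
\Psi(\Pi;h,\boldsymbol\lambda)=\frac1L\sum_jh_j-\frac1L\sum_{i,j}\Pi_{ij}\{h_j-c_i(\mathbf y_j)\}.
$$
For $W_1$, take $c_i(\mathbf z)=\|\mathbf z-\mathbf x_i\|$. For $G$, take $c_i(\mathbf z)=\langle\boldsymbol\lambda_i,\mathbf z-\mathbf x_i\rangle$.

The required quantity equals $\max_{h,\boldsymbol\lambda}\min_\Pi\Psi$. To see this, first take an admissible utility with $u(0)=0$. Set $h_j=u(\mathbf y_j)$ and, for $G$, let $\boldsymbol\lambda_i$ be a supergradient at $\mathbf x_i$. Then $v_i:=\max_j\{h_j-c_i(\mathbf y_j)\}\le u(\mathbf x_i)$. Conversely, given $(h,\boldsymbol\lambda)$, the function $u=\min_i(v_i+c_i)$ is admissible and satisfies $u(\mathbf y_j)\ge h_j$ and $u(\mathbf x_i)\le v_i$.

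Run multiplicative weights in each row of $\Pi$, with gains $h_j-c_i(\mathbf y_j)\in[-3H,3H]$. In each round the other player best responds:

- $h_j=H\operatorname{sign}(1-\sum_i\Pi_{ij})$;
- $\boldsymbol\lambda_i$ is the normalized positive part of $\sum_j\Pi_{ij}\mathbf y_j-\mathbf x_i$, or zero if that part vanishes.

After $R$ rounds, the average regret in each row is $O(H\sqrt{m/R})$ for any gain sequence (Freund and Schapire, 1999). Since $\Psi$ is affine in each player's variables, $R=O(H^2m/\epsilon^2)$ rounds give an average payoff within $\epsilon$ of the value.

Round each row of $\Pi$ in $\ell_1$, and each $\boldsymbol\lambda_i$ in Euclidean norm, to a feasible point within $\epsilon/H$. This takes polynomially many bits per entry and changes each payoff by $O(\epsilon)$. These errors do not accumulate, because the regret bound holds for arbitrary gains.

Any entry in any round can be recomputed by recursive calls to earlier entries. The recursion has depth $O(R)$ and uses polynomial space per level. This proves the space bound; Jain et al. (2011) use multiplicative weights for the same purpose.

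For the time bound, partition $[-H,H]^d$ into $(N/\epsilon)^{O(d)}$ cells of diameter $\epsilon$. An empirical law based on $(N/\epsilon)^{O(d)}$ samples is then within $O(\epsilon)$ in $W_1$ with high probability. Apply the same iteration to these explicit lists.

*Part (c).* With $n$ transitions per pair, Cauchy–Schwarz, bounded differences, and a union bound show that all empirical transition laws have total variation error at most
$$
\theta=O\Big(\sqrt{(|\mathcal S|+\log|\mathcal A|)/n}\Big)
$$
with the required probability. Couple the true and empirical chains. They separate by time $t$ with probability at most $t\theta$. Each return law therefore has $W_1$ error at most $2\sum_t\gamma^tt\theta\le2H^2\theta$. ∎

### S2.2 Proof of Theorem 3.1

*Step 1: construction.* Put $J=n\kappa$ and $V=(J+1)k$. List the vectors $2^l\mathbf a_i$, for $0\le l<\kappa$ and $1\le i\le n$, as $\mathbf b_1,\ldots,\mathbf b_J$.

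For $c\in q^{-1}\mathbb Z$, choose a rational probability law $\widetilde\nu_c$ on $(\mathbb Z+c)\cap[-3k,3k]$ within total variation $e^{-2k}$ of $\nu_{c,k}$. Lemma S2 and the Gaussian tail bound allow this in time polynomial in $k$.

Both programs have stages $j=0,\ldots,J$. Stage $j$ tosses a fair bit $B_j$ and selects a vector $\mathbf c_j$:

- for $j\ge1$, both programs take $\mathbf c_j=B_j\mathbf b_j$;
- program 0 takes $\mathbf c_0=0$;
- program 1 takes $\mathbf c_0=(2B_0-1)\boldsymbol\tau$.

The stage then visits the coordinates $i=1,\ldots,d$ in turn and adds an independent draw from $\widetilde\nu_{c_{j,i}}$ to coordinate $i$. Only the current bit has to be remembered. Lemma S1 converts the two programs into an instance of size polynomial in $k$.

*Step 2: lower bound.* The law $\mathbb P_0$ is supported on $\Lambda$, and $\mathbb P_1$ is supported on $(\Lambda+\boldsymbol\tau)\cup(\Lambda-\boldsymbol\tau)$. These sets are at distance $\Delta$, so $W_1\ge\Delta$.

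*Step 3: approximate form of the laws.* Let $\mathbf v$ be a shortest vector of $\Lambda+\boldsymbol\tau$. It is used only in the analysis. Since $\mathbb Z^d\subseteq\Lambda$, we have $\|\mathbf v\|=\Delta\le\sqrt d/2$. Put $I=|\Lambda/\mathbb Z^d|$ and define
$$
\eta_0=\frac1I\sum_{\mathbf z\in\Lambda}\phi_V(\mathbf z)\delta_{\mathbf z},
\qquad
\eta_1=\frac1{2I}\sum_{\mathbf z\in\Lambda}\sum_{\pm}\phi_V(\mathbf z\pm\mathbf v)\delta_{\mathbf z\pm\mathbf v}.
$$

The class of $\sum_{j\ge1}\mathbf c_j$ is uniform on $\Lambda/\mathbb Z^d$. Indeed, it is the image of a uniform element of $\mathbb Z_q^n$ under a surjective homomorphism.

Condition on the bits, apply Lemma S2(ii) repeatedly in each coordinate, and average. This gives
$$
\|\mathbb P_i-\eta_i\|_{\mathrm{TV}}=O(k^2e^{-2k}),\qquad i=0,1.
$$
All four measures have second moments bounded by $k^{O(1)}$. By Cauchy–Schwarz,
$$
\int\|\mathbf z\|\,d|\mathbb P_i-\eta_i|\le k^{O(1)}e^{-k}. \tag{S2}
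$$

*Step 4: upper bound.* Define $f_\pm(\mathbf z)=\phi_V(\mathbf z\pm\mathbf v)/\phi_V(\mathbf z)$ and $f=(f_++f_-)/2$. Put $x=\Delta^2/V\le1$. Direct calculation gives
$$
f_+f_-=e^{-x},
\qquad
f_\pm(\mathbf z)^2\phi_V(\mathbf z)=e^{x}\phi_V(\mathbf z\pm2\mathbf v).
$$
By Lemma S2(i), $I^{-1}\sum_{\mathbf z\in\Lambda}\phi_V(\mathbf z+\mathbf c)=1+O(de^{-9k})$ uniformly in $\mathbf c$. The same lemma gives $\int\|\mathbf z\|^2d\eta_0\le2dV$. Consequently,
$$
\int(f-1)^2d\eta_0=\cosh x-1+O(de^{-9k})\le x^2+O(de^{-9k}).
$$

Let $u$ be 1-Lipschitz with $u(0)=0$. Using $u(\mathbf z\pm\mathbf v)\le u(\mathbf z)+\Delta$ and Cauchy–Schwarz,
$$
\begin{aligned}
\int u\,d\eta_1-\int u\,d\eta_0
&\le\Delta\,\eta_1(\mathbb R^d)+\int\|\mathbf z\|\,|f-1|\,d\eta_0\\
&\le\Delta+\sqrt{2d/V}\,\Delta^2+k^{O(1)}e^{-k}.
\end{aligned}
$$
The middle term is at most $d\Delta/\sqrt k$. Combine this with (S2) and take the supremum over $u$. Choosing $k_0$ large makes the total remainder at most $2^{-k}$. ∎

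### S2.3 Proof of Corollary 3.2

Take $q=2$. Let $2\mathbf a_1,\ldots,2\mathbf a_n$ generate a binary code, and let $2\boldsymbol\tau$ be a word at Hamming distance $h$ from it. Then $\Delta=\sqrt h/2$.

*Part (a).* For every constant $C'$, it is NP-hard to distinguish $h\le h_0$ from $h\ge C'h_0$, where $h_0\ge1$ is part of the input (Arora et al., 1997). Apply Theorem 3.1 with $k=d^2+n+k_0$. Take $w=\lceil2\sqrt{h_0}\rceil$ and $C'=36C^2$. In the first case, $W_1\le\sqrt{h_0}+2^{-k}\le w$. In the second, $W_1\ge3C\sqrt{h_0}\ge Cw$.

*Part (b).* Take a 3-CNF formula with $m$ clauses. For each clause with literals $\ell_1,\ell_2,\ell_3$, form the seven equations $\sum_{i\in S}\ell_i=1\pmod2$, one for each nonempty $S\subseteq\{1,2,3\}$. A satisfied clause violates exactly three of them, and an unsatisfied clause violates all seven.

This is a nearest-codeword instance with $d=7m$. It has $h=3m$ if the formula is satisfiable and $h\ge3m+4$ otherwise. The corresponding values of $\Delta$ differ by at least $d^{-1/2}$.

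With $k=d^6+n+k_0$, the two cases differ in $W_1$ by at least $d^{-1/2}/2$. Multiplying all labels by $6d$ makes this gap exceed two. The exponential time hypothesis excludes $2^{o(m)}$-time algorithms for 3-SAT (Impagliazzo et al., 2001), which proves the claim. ∎

### S2.4 Proof of Theorem 3.4

*Part (a).* Given a pair $(\mathbf A,\mathbf b)$ from Assumption 3.3, apply Theorem 3.1 to the columns of $\mathbf A/q$, with $\boldsymbol\tau=\mathbf b/q$ and $k=d^2$. For fixed $K$ and large $n$, we have $d\le n^2$. Hence $N\le n^{C_0}$, where $C_0$ does not depend on $K$.

Suppose first that $\mathbf b=\mathbf A\mathbf s+\boldsymbol\xi$. With probability tending to one, $\Delta\le\|\boldsymbol\xi\|/q\le2\sqrt{dn}/q$. For large $n$,
$$
W_1\le2\Delta+2^{-d^2}\le n^{2-K}.
$$
This is at most $N^{-c}$ when $K\ge cC_0+2$.

Now suppose that $\mathbf b$ is uniform, and fix a class in $\Lambda/\mathbb Z^d$. Independently across coordinates, its circular distance from $\boldsymbol\tau$ is at least $1/4$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $d/8$ coordinates have this property with probability at most $e^{-9d/32}$.

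There are at most $q^n=2^{d/4}$ classes. With probability at least $1-e^{-d/10}$, therefore,
$$
W_1\ge\Delta\ge\sqrt{d/128},
$$
which is at least one for large $n$. An algorithm distinguishing the two kinds of instance would contradict Assumption 3.3.

*Part (b).* Suppose (1) holds, and choose $c$ with $c\rho\ge b+b/\rho+2$. Then $W_1\le N^{-c}$ implies $D\le N^{-b/\rho}/4$, whereas $W_1\ge1$ implies $D\ge N^{-b/\rho}$. Approximating $D$ within $N^{-b/\rho}/4$ takes polynomial time and contradicts part (a). ∎

### S2.5 Proof of Theorem 3.5

We use the game of Section S1.3.

*Step 1: vectors attached to nodes.* Call a node *internal* if it is a reply or a claim at a level $1\le t<T$. Give each node $\alpha$ at level $t$ the weight $w_\alpha=|\mathbb F|^{-t}$.

The *sources* are the root and the internal nodes. The *targets* are the internal nodes and the correct leaves. There is one correct leaf for each history, so both sets have total weight
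$$
M=1+(T-1)|\mathbb F|+T|\mathbb F|^3.
$$

Give a claim $(t,a,b)$ the *tag* $(\mathrm{claim},t,a_t,b)$, and give a reply $(t,a,g)$ the tag $(\mathrm{reply},t,g)$. The root has a tag of its own. There are polynomially many tags.

The reward space has $T$ blocks of coordinates indexed by $\mathbb F$, followed by one coordinate for each tag. For a history $a$ of length $t$, define $\mathbf h(a)$ block by block. Block $s$ is the basis vector $\mathbf e_{a_s}$ if $s\le t$, and the uniform probability vector if $s>t$. For a node $\alpha$ with history $a$, put
$$
\begin{aligned}
\mathbf y_\alpha&=\big(\mathbf h(a),\ \text{indicator of the tag of }\alpha\big),\\
\mathbf x_\alpha&=\big(\mathbf h(a),\ \text{indicator of the tags of }\alpha\text{ and its children}\big).
\end{aligned}
$$

These vectors have the following separation property.

> (∗) Let $\alpha$ be a source, and let $\beta$ be a target that is neither $\alpha$ nor a child of $\alpha$. Then some coordinate equals zero in $\mathbf x_\alpha$ and one in $\mathbf y_\beta$.

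If the tag of $\beta$ is not marked in $\mathbf x_\alpha$, use that tag coordinate. Otherwise, the level of $\beta$ is at least the level $t$ of $\alpha$, and $\beta$ is determined by its tag and the first $t$ entries of its history. One of those entries must differ from the history of $\alpha$. The corresponding block supplies the coordinate.

*Step 2: the two returns.* Let $\mathbf X=\mathbf x_\alpha$ for a source drawn with probability $w_\alpha/M$. Let $\mathbf Y=\mathbf y_\beta$ for a target drawn with probability $w_\beta/M$.

Both are outputs of polynomial-size layered programs. The tag coordinates depend on the type and level of the node, on $b$ or $g$, and on at most three history entries. These are the last entry and the entries read by $\Theta_{t+1}$ or, at a leaf, by $x_{\rm out}$. Their positions depend only on the level. The first edge of the program draws these data and outputs the coordinates they determine. The other random blocks are independent and can be generated one at a time.

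Compute $\bar{\mathbf s}=\mathbb E\mathbf X-\mathbb E\mathbf Y$ from the programs. It lies in $[0,1]^d$:

- On the history blocks it is zero.
- On root and internal tags it is nonnegative, because $\mathbf x_\alpha\ge\mathbf y_\alpha$.
- A leaf tag has target weight at most one, while replies of total weight $|\mathbb F|^2$ mark it in $\mathbf X$.

Set $p=1/(4M)$ and $\mathbf Z_0=\mathbf X$. Let
$$
\mathbf Z_1=
\begin{cases}
\mathbf Y/(1-p)&\text{with probability }1-p,\\
(d/p)\,\mathbf e_j&\text{with probability }p\bar s_j/d,\quad j=1,\ldots,d,\\
0&\text{otherwise.}
\end{cases}
$$
Then $\mathbb E\mathbf Z_1=\mathbb E\mathbf Y+\bar{\mathbf s}=\mathbb E\mathbf Z_0$.

*Step 3: a true formula gives a martingale coupling.* Define a Markov kernel $Q$ from sources to targets:

- a correct claim moves to the correct reply with the same history;
- a correct reply moves to a uniformly chosen child;
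- every other internal node stays in place.

The root is correct, so it follows the first rule. By (S1), that rule moves a claim to one of its children. Every child of a correct reply is correct.

Each correct target receives exactly its own weight from the preceding correct node. Each incorrect target receives its weight from itself. Hence $Q$ maps the source weights to the target weights.

Define the slack
$$
\mathbf s_\alpha=\mathbf x_\alpha-\sum_\beta Q(\alpha,\beta)\mathbf y_\beta.
$$
It vanishes on the history blocks, since a uniformly chosen basis vector has the uniform vector as its mean. Its tag coordinates lie in $[0,1]$, since $Q$ uses only marked tags. Its mean over sources is $\bar{\mathbf s}$.

Given $\alpha$, generate $\mathbf Z_1$ as follows. With probability $1-p$, output $\mathbf y_\beta/(1-p)$ with $\beta\sim Q(\alpha,\cdot)$. With probability $ps_{\alpha,j}/d$, output $(d/p)\mathbf e_j$. Otherwise output zero. This has the marginal law specified in Step 2 and conditional mean $\mathbf x_\alpha$. Jensen's inequality gives $G=0$.

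*Step 4: a false formula gives a separating utility.* For a source $\alpha$, let $\sigma_\alpha(\mathbf z)$ be the sum of those coordinates of $\mathbf z$ at which $\mathbf x_\alpha$ vanishes. Define the affine function
$$
\ell_\alpha(\mathbf z)=
\begin{cases}
\sigma_\alpha(\mathbf z)+\operatorname{val}(\alpha),&\alpha\text{ a claim},\\[2pt]
\sigma_\alpha(\mathbf z)+\sum_{c\in\mathbb F}\operatorname{val}(\alpha_c)\,z_{t+1,c},&\alpha\text{ a reply at level }t.
\end{cases}
$$
Here $\alpha_c$ is the child indexed by $c$, and $z_{t+1,c}$ is coordinate $c$ of block $t+1$. For a reply, $\mathbf x_\alpha$ has no zeros in that block. All slopes therefore lie in $[0,1]$, and $\ell_\alpha\ge\sigma_\alpha\ge0$ on the nonnegative orthant.

By construction, $\ell_\alpha(\mathbf x_\alpha)=\operatorname{val}(\alpha)$. Moreover, $\ell_\alpha(\mathbf y_\beta)\ge\operatorname{val}(\beta)$ for every target $\beta$:

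- If $\beta=\alpha$, or if $\alpha$ is a reply and $\beta$ is its child, equality holds.
- If $\alpha$ is a claim and $\beta$ is its child, the left side is $\operatorname{val}(\alpha)\ge\operatorname{val}(\beta)$.
- In every other case, the left side is at least one by (∗).

Set $u(\mathbf z)=\min_\alpha\ell_\alpha\{(1-p)\mathbf z\}$. This function is concave, nondecreasing, $\sqrt d$-Lipschitz, and nonnegative on the orthant.

Let $S$ be the sum of $w_\alpha\operatorname{val}(\alpha)$ over internal nodes, so that $S+1\le M$. The correct leaves have total weight one and value one. Together with Lemma S3, this gives
$$
\mathbb Eu(\mathbf Z_1)\ge(1-p)\frac{S+1}M,
\qquad
\mathbb Eu(\mathbf Z_0)\le\frac{S+1/2}M.
$$
The difference is at least $1/(2M)-p=1/(4M)$. Hence $G\ge1/(4M\sqrt d)$.

Multiply both outputs by $4Md$ and apply Lemma S1. This proves (a) and (b). Deciding quantified Boolean formulas is PSPACE-complete, and Proposition 2.1(b) gives membership in PSPACE.

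*Step 5: the Zolotarev distance.* For the rescaled instance, put
$$
v_0=\tfrac12\big(\mathbb E\|\mathbf Z_1\|^2-\mathbb E\|\mathbf Z_0\|^2\big).
$$
This number can be computed exactly by dynamic programming over the layers.

Suppose the formula is true, and let $f$ have a 1-Lipschitz gradient. Taylor's inequality under the martingale coupling gives
$$
\mathbb Ef(\mathbf Z_1)-\mathbb Ef(\mathbf Z_0)\le\tfrac12\mathbb E\|\mathbf Z_1-\mathbf Z_0\|^2=v_0.
$$
Thus $\zeta_2\le v_0$.

Suppose the formula is false. Step 4 provides a concave 1-Lipschitz $u$ with advantage at least one. Define
$$
f(\mathbf z)=\sup_{\mathbf y}\big\{\langle\mathbf z,\mathbf y\rangle-\tfrac12\|\mathbf y\|^2+u(\mathbf y)\big\}.
$$
This is the convex conjugate of a 1-strongly convex function, so its gradient is 1-Lipschitz. Completing the square gives
$$
u(\mathbf z)\le f(\mathbf z)-\tfrac12\|\mathbf z\|^2\le u(\mathbf z)+\tfrac12.
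$$
Hence $\zeta_2\ge v_0+1/2$. An approximation within $1/5$ decides the formula. ∎

### S2.6 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, take an instance from Theorem 3.4(a) as the true model, with $\pi=\pi_0$. Form the fitted model by making action 0 at $s_0$ behave as action 1. The state $s_0$ is never revisited, so the conditional return laws differ at that state-action pair only. Thus $d_1(\mathbb Q,\mathbb P^\pi)=W_1(\mathbb P_0,\mathbb P_1)$, and the proof of Theorem 3.4(b) applies.

For Corollary 4.2(a), suppose such critics always exist, and use Corollary 3.2(a) with factor $3C$. If $W_1\ge3Cw$, a prover can supply a short critic with advantage at least $3w$. If $W_1\le w$, every critic has advantage at most $w$. A randomized verifier separates these cases by simulation in polynomial time. Hence coNP ⊆ MA ⊆ AM, and the polynomial hierarchy collapses (Boppana et al., 1987).

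For part (b), apply the same verification to the gap between $G=0$ and $G\ge1$ in Theorem 3.5. It places the set of false quantified Boolean formulas in MA, so PSPACE = MA. ∎
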